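# Relative Margin Risk Bounds from Landmarks Inside the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relative margin machines and whitened support vector machines choose a classifier from a function class that depends on the training data. Shivaswamy and Jebara (2010) stated risk bounds for these classes in terms of independent landmark examples. This article gives a short proof of their main theorem, with the same or smaller leading constants and with explicit remainder terms. For the relative margin machine, a few blocks of the training set serve as landmarks. The required inclusion of function classes then holds by definition, and Markov's inequality replaces the concentration analysis. For the whitened machine, Jensen's inequality replaces it. The argument also repairs the original proof, which uses an inclusion that can fail with probability one. Apart from elementary inequalities, only McDiarmid's inequality is assumed.

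**Keywords:** Relative Margin, Data-Dependent Regularization, Rademacher Complexity, Sample Splitting.

## 1. Introduction

A risk bound controls the future error of a classifier through its training loss and the size of the class it was chosen from. For the support vector machine (SVM), this class is a fixed ball and Rademacher averages apply directly (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002). The relative margin machine (RMM) also restricts the largest projection of the training data, while the $\boldsymbol\Sigma$-SVM restricts the mean squared projection. Both classes therefore move with the sample.

The main theorem of Shivaswamy and Jebara (2010, Theorem 18) gives bounds for all three methods.[^1] Its derivation defines auxiliary classes from fresh examples, called landmarks. The complexities of these classes are bounded by Lagrangian duality and shown to concentrate through perturbation estimates for matrix inverses. Two further theorems then place the training classes inside the landmark classes. This article obtains all three bounds from one textbook lemma, without duality, matrix perturbation or any inclusion between classes built from independent samples.

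[^1]: Theorem and equation numbers for that article follow the authors' manuscript.

Data-dependent classes have since been studied in general. Foster et al. (2019) use either a transductive complexity of a union of classes or a stability assumption. Dupuis et al. (2024) give PAC-Bayesian bounds with additional information-theoretic terms. Vaswani et al. (2020) revisit relative margin through the Rademacher bound for a given quadratic norm. These results take different forms from the landmark bounds, and the present author knows of no other proof of the full theorem.

The devices used here have earlier sources. Conditioning on part of a sample and testing on the rest underlies sample compression (Littlestone and Warmuth, 1986) and data-dependent PAC-Bayes priors (Parrado-Hernández et al., 2012; Dziugaite et al., 2021). Taking the best of logarithmically many independent blocks is the classical way to boost confidence (Haussler et al., 1991). Combining quadratic constraints into one enclosing ellipsoid is the primal form of Shivaswamy and Jebara's duality argument, and also appears in Tulabandhula and Rudin (2014). The contribution is to combine these devices so that the landmark analysis becomes unnecessary.

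Section 2 explains why landmarks should be taken from the training set. Section 3 proves the bounds, and Section 4 concludes. The textbook lemma is proved in the Appendix.

**Notation** The pairs $(\mathbf x_i,y_i)_{i=1}^n$ are drawn *iid* from a distribution $\mathcal D$ on $\mathbb R^m\times\{\pm1\}$ with $\|\mathbf x\|\le R$ almost surely. Their inputs form the list $\mathbf S$, with Gram matrix $\mathbf K$. The landmarks $\mathbf U=(\mathbf u_j)_{j=1}^n$ and $\mathbf V=(\mathbf v_j)_{j=1}^{n_v}$ are further independent draws from the input distribution. A function $\mathbf x\mapsto\mathbf w^\top\mathbf x$ is identified with $\mathbf w$. The parameters $E,R,\gamma>0$ and $D,\delta\in(0,1)$ are fixed. Finally, $\bar D=1-D$ and $[n]=\{1,\dots,n\}$.

## 2. Motivation

The RMM class consists of the vectors $\mathbf w$ that satisfy

$$\tfrac{\bar D}{2}\|\mathbf w\|^2+\tfrac D2(\mathbf w^\top\mathbf x)^2\le E \tag{1}$$

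at every training input. Theorem 17 of Shivaswamy and Jebara (2010) asserts that, with high probability, all these vectors also satisfy (1) at $n_v=\mathcal O(\sqrt n)$ fresh landmarks. A two dimensional example shows that even one landmark can be too many.

Let the inputs be uniform on the unit circle. Almost surely, $\theta=\max_i(\mathbf v_1^\top\mathbf x_i)^2<1$. The vector

$$\mathbf w=\sqrt{\frac{2E}{\bar D+D\theta}}\;\mathbf v_1$$

satisfies (1) at every $\mathbf x_i$. At $\mathbf v_1$, however, the left side of (1) equals $E/(\bar D+D\theta)>E$. The inclusion thus fails with probability one.[^2]

[^2]: The original argument sets the right side of its inequality (28) equal to $1/n_v$. That side exceeds $1/\sqrt{n_v}$, so no $n_v\ge1$ qualifies.

In contrast, a block of $n_v$ *training* inputs has the same distribution as $\mathbf V$, and every member of the RMM class satisfies (1) on it. The block is also independent of the remaining examples. It therefore has every property that is needed of a landmark set.

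## 3. Risk bounds

This section defines the classes, records the standard bound for a fixed class, and applies it to the RMM and the $\boldsymbol\Sigma$-SVM.

### 3.1 Function class definitions

For landmarks $\mathbf U$ and $\mathbf V$ and a nonzero vector $\boldsymbol\lambda\ge\mathbf 0$, let

$$\boldsymbol\Sigma_{\mathbf U}=\bar D\mathbf I+\frac Dn\sum_{j=1}^n\mathbf u_j\mathbf u_j^\top,\qquad \boldsymbol\Sigma_{\boldsymbol\lambda}=\sum_{j=1}^{n_v}\lambda_j\left(\bar D\mathbf I+D\mathbf v_j\mathbf v_j^\top\right).$$

The matrix $\boldsymbol\Sigma_{\mathbf S}$ is formed like $\boldsymbol\Sigma_{\mathbf U}$, from the training inputs.

**Definition 1** *The SVM, RMM and $\boldsymbol\Sigma$-SVM classes are, respectively,*

$$\begin{aligned}
\mathcal F_E&=\{\mathbf w:\tfrac12\|\mathbf w\|^2\le E\},\\
\mathcal H^{\mathbf S}_{E,D}&=\{\mathbf w:\text{(1) holds for all }\mathbf x\in\mathbf S\},\\
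\mathcal G^{\mathbf S}_{E,D}&=\{\mathbf w:\tfrac12\mathbf w^\top\boldsymbol\Sigma_{\mathbf S}\mathbf w\le E\}.
\end{aligned}$$

*The class $\mathcal H^{\mathbf V}_{E,D}$ is obtained by putting $\mathbf V$ in place of $\mathbf S$.*

The data-dependent classes lie in the fixed ball $\mathcal F_{E/\bar D}$, on which $|\mathbf w^\top\mathbf x|\le\rho:=R\sqrt{2E/\bar D}$.

The bounds involve the following quantities, where $\mathbf M$ is positive definite:

$$\tau(\mathbf M)=\sum_{i=1}^n\mathbf x_i^\top\mathbf M^{-1}\mathbf x_i,\qquad T_2(\mathbf V,\mathbf S)=\inf_{\boldsymbol\lambda\ge\mathbf 0,\ \boldsymbol\lambda\ne\mathbf 0}\left(\frac1n\tau(\boldsymbol\Sigma_{\boldsymbol\lambda})+\frac{2E}n\sum_{j=1}^{n_v}\lambda_j\right).$$

Here $T_2$ is the value of the semi-definite program in the original theorem.

### 3.2 Rademacher complexity

Since the sample will be split, sums are more convenient than averages.

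**Definition 2** *For $J\subseteq[n]$, a loss $\phi:\mathbb R\to[0,1]$ and a class $\mathcal W$, let*

$$\Delta^\phi_J(\mathbf w)=\sum_{i\in J}\left(\mathbb E_{\mathcal D}\,\phi(y\mathbf w^\top\mathbf x)-\phi(y_i\mathbf w^\top\mathbf x_i)\right),\qquad r_J(\mathcal W)=\mathbb E_\sigma\sup_{\mathbf w\in\mathcal W}\sum_{i\in J}\sigma_i\mathbf w^\top\mathbf x_i,$$

*where the $\sigma_i$ are independent uniform signs.*

Every class in this article is compact and convex with nonempty interior. Suprema may therefore be restricted to rational points, and they are measurable. The next lemma is standard and is proved in Appendix A.

**Lemma 3**

*i) Let $\mathcal W$ and $J$ be fixed, let $\phi$ be $L$-Lipschitz, and let $\eta\in(0,1)$. With probability at least $1-\eta$,*

$$\sup_{\mathbf w\in\mathcal W}\Delta^\phi_J(\mathbf w)\le 2L\,r_J(\mathcal W)+3\sqrt{|J|\ln(2/\eta)/2}.$$

*ii) If $\mathbf M$ is positive definite and $\frac12\mathbf w^\top\mathbf M\mathbf w\le A$ on $\mathcal W$, then $r_J(\mathcal W)\le\left(2A\sum_{i\in J}\mathbf x_i^\top\mathbf M^{-1}\mathbf x_i\right)^{1/2}$.*

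Two cases of part ii) are needed. Taking $\mathbf M=\mathbf I$ gives

$$r_J(\mathcal F_{E/\bar D})\le\rho\sqrt{|J|}. \tag{2}$$

Next, adding the constraints (1) with weights $\lambda_j$ shows that $\frac12\mathbf w^\top\boldsymbol\Sigma_{\boldsymbol\lambda}\mathbf w\le E\sum_j\lambda_j$ on $\mathcal H^{\mathbf V}_{E,D}$. Part ii) and the inequality $2\sqrt{st}\le s+t$ then give

$$2\,r_J(\mathcal H^{\mathbf V}_{E,D})\le\inf_{\boldsymbol\lambda}\,2\sqrt{\tau(\boldsymbol\Sigma_{\boldsymbol\lambda})\cdot2E\textstyle\sum_j\lambda_j}\le n\,T_2(\mathbf V,\mathbf S). \tag{3}$$

From now on, $\phi(t)=\min(1,\max(0,1-t/\gamma))$ is the ramp loss, which is $1/\gamma$-Lipschitz, and $\Delta_J$ means $\Delta_J^\phi$. Also set

$$a=3\sqrt{\ln(8/\delta)/2},\qquad k=\lceil\log_2(2/\delta)\rceil.$$

For $\eta=\delta/4$, the last term in Lemma 3 i) is $a\sqrt{|J|}$.

### 3.3 Landmarks inside the sample

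**Lemma 4** *For any $n_v\ge1$, with probability at least $1-\delta$, every $\mathbf w\in\mathcal H^{\mathbf S}_{E,D}$ satisfies*

$$\Delta_{[n]}(\mathbf w)\le\frac{2n}\gamma\,\mathbb E_{\mathbf V}T_2(\mathbf V,\mathbf S)+a\sqrt n+\left(\frac{2\rho}\gamma+a\right)\sqrt{kn_v}.$$

**Proof** Let $P$ contain the first $\min(n,kn_v)$ indices and let $Q$ contain the rest, so that $\Delta_{[n]}=\Delta_P+\Delta_Q$. By Lemma 3 i) and (2), with probability at least $1-\delta/4$,

$$\Delta_P(\mathbf w)\le(2\rho/\gamma+a)\sqrt{kn_v}\qquad\forall\,\mathbf w\in\mathcal F_{E/\bar D}. \tag{4}$$

If $Q$ is empty, this proves the claim. Otherwise, cut the inputs indexed by $P$ into consecutive blocks $\mathbf V_1,\dots,\mathbf V_k$ of size $n_v$. By definition,

$$\mathcal H^{\mathbf S}_{E,D}\subseteq\mathcal W:=\bigcap_{b=1}^k\mathcal H^{\mathbf V_b}_{E,D}.$$

Conditionally on the examples in $P$, the class $\mathcal W$ is fixed and the examples in $Q$ are still *iid*. By Lemma 3 i), with probability at least $1-\delta/4$,

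$$\Delta_Q(\mathbf w)\le\frac2\gamma\,r_Q(\mathcal W)+a\sqrt n\qquad\forall\,\mathbf w\in\mathcal W. \tag{5}$$

Conditionally on the examples in $Q$, the $k$ numbers $r_Q(\mathcal H^{\mathbf V_b}_{E,D})$ are independent, nonnegative copies of $r_Q(\mathcal H^{\mathbf V}_{E,D})$. By Markov's inequality, each exceeds twice its mean with probability at most $1/2$. Hence, with probability at least $1-2^{-k}\ge1-\delta/2$,

$$r_Q(\mathcal W)\le\min_b r_Q(\mathcal H^{\mathbf V_b}_{E,D})\le2\,\mathbb E_{\mathbf V}\,r_Q(\mathcal H^{\mathbf V}_{E,D})\le n\,\mathbb E_{\mathbf V}T_2(\mathbf V,\mathbf S). \tag{6}$$

The last step uses (3), which holds for every $\mathbf S$ and $\mathbf V$.

The conditional probability bounds also hold unconditionally. Thus (4), (5) and (6) hold together with probability at least $1-\delta$. Substitute (6) into (5) and add (4). ■

### 3.4 The whitened class

The $\boldsymbol\Sigma$-SVM class is compared with a single fixed ellipsoid. The first step below follows the first half of the proof of Theorem 16 in Shivaswamy and Jebara (2010).

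**Lemma 5** *Let $B=E+D\rho^2(4+a)/(2\sqrt n)$. With probability at least $1-\delta/2$, every $\mathbf w\in\mathcal G^{\mathbf S}_{E,D}$ satisfies*

$$\Delta_{[n]}(\mathbf w)\le\frac{2\sqrt{2B}}\gamma\,\mathbb E_{\mathbf U}\sqrt{\tau(\boldsymbol\Sigma_{\mathbf U})}+a\sqrt n.$$

**Proof** Let $\bar{\boldsymbol\Sigma}=\mathbb E_{\mathbf U}\boldsymbol\Sigma_{\mathbf U}$. The loss $\psi(t)=\min(1,t^2/\rho^2)$ is $2/\rho$-Lipschitz and equals $t^2/\rho^2$ for $|t|\le\rho$. By Lemma 3 i) and (2), with probability at least $1-\delta/4$,

$$\tfrac12\mathbf w^\top(\bar{\boldsymbol\Sigma}-\boldsymbol\Sigma_{\mathbf S})\mathbf w=\frac{D\rho^2}{2n}\Delta^\psi_{[n]}(\mathbf w)\le\frac{D\rho^2(4+a)}{2\sqrt n}\qquad\forall\,\mathbf w\in\mathcal F_{E/\bar D}.$$

On this event, $\mathcal G^{\mathbf S}_{E,D}$ lies in the fixed ellipsoid $\{\mathbf w:\frac12\mathbf w^\top\bar{\boldsymbol\Sigma}\mathbf w\le B\}$. By Lemma 3, with probability at least $1-\delta/4$, every member of this ellipsoid satisfies

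$$\Delta_{[n]}(\mathbf w)\le\frac2\gamma\sqrt{2B\,\tau(\bar{\boldsymbol\Sigma})}+a\sqrt n.$$

It remains to show that $\sqrt{\tau(\bar{\boldsymbol\Sigma})}\le\mathbb E_{\mathbf U}\sqrt{\tau(\boldsymbol\Sigma_{\mathbf U})}$ for each fixed $\mathbf S$. Write $t=\tau(\bar{\boldsymbol\Sigma})$ and assume $t>0$, since otherwise there is nothing to prove. Let $\mathbf z_i=\bar{\boldsymbol\Sigma}^{-1}\mathbf x_i$. The positive variable $Z=\sum_i\mathbf z_i^\top\boldsymbol\Sigma_{\mathbf U}\mathbf z_i$ has mean $t$, and the Cauchy-Schwarz inequality gives $t=\sum_i\mathbf z_i^\top\mathbf x_i\le\sqrt{Z\,\tau(\boldsymbol\Sigma_{\mathbf U})}$. By Jensen's inequality,

$$\mathbb E_{\mathbf U}\sqrt{\tau(\boldsymbol\Sigma_{\mathbf U})}\ge t\,\mathbb E_{\mathbf U}Z^{-1/2}\ge\sqrt t.\qquad\blacksquare$$

### 3.5 Generalization bounds

The following is Theorem 18 of Shivaswamy and Jebara (2010).

**Theorem 6** *Let $\xi_i=\max(0,\gamma-y_i\mathbf w^\top\mathbf x_i)$ and $\operatorname{err}(\mathbf w)=\Pr_{\mathcal D}[y\ne\operatorname{sign}(\mathbf w^\top\mathbf x)]$. Each statement below holds with probability at least $1-\delta$.*

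*i) For all $\mathbf w\in\mathcal F_E$,*

$$\operatorname{err}(\mathbf w)\le\frac1{n\gamma}\sum_{i=1}^n\xi_i+3\sqrt{\frac{\ln(2/\delta)}{2n}}+\frac{4\sqrt{2E}}{n\gamma}\sqrt{\operatorname{tr}(\mathbf K)}.$$

*ii) Given any constant $c$ and any integer $1\le n_v\le c\sqrt n$, for all $\mathbf w\in\mathcal H^{\mathbf S}_{E,D}$,*

$$\operatorname{err}(\mathbf w)\le\frac1{n\gamma}\sum_{i=1}^n\xi_i+3\sqrt{\frac{\ln(8/\delta)}{2n}}+\mathcal O\!\left(\frac1{\sqrt{n_v\operatorname{tr}(\mathbf K)}}\right)+\frac2\gamma\,\mathbb E_{\mathbf V}T_2(\mathbf V,\mathbf S).$$

*iii) With $B=E+\mathcal O(1/\sqrt n)$ as in Lemma 5, for all $\mathbf w\in\mathcal G^{\mathbf S}_{E,D}$,*

$$\operatorname{err}(\mathbf w)\le\frac1{n\gamma}\sum_{i=1}^n\xi_i+3\sqrt{\frac{\ln(8/\delta)}{2n}}+\mathcal O\!\left(\frac1{\sqrt{n\operatorname{tr}(\mathbf K)}}\right)+\frac{4\sqrt{2B}}{n\gamma}\,\mathbb E_{\mathbf U}\sqrt{\tau(\boldsymbol\Sigma_{\mathbf U})}.$$

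*The implied constants depend only on $E,D,R,\gamma,\delta$ and $c$.*

**Proof** The ramp loss equals one on every misclassified example, and $\phi(y_i\mathbf w^\top\mathbf x_i)\le\xi_i/\gamma$. Therefore

$$\operatorname{err}(\mathbf w)\le\frac1{n\gamma}\sum_{i=1}^n\xi_i+\frac1n\Delta_{[n]}(\mathbf w).$$

Part i) follows from Lemma 3 with $\mathcal W=\mathcal F_E$, $\mathbf M=\mathbf I$ and $\eta=\delta$. Part iii) follows from Lemma 5. Part ii) follows from Lemma 4, because $n_v\le c\sqrt n$ and $\operatorname{tr}(\mathbf K)\le nR^2$ imply

$$\left(\frac{2\rho}\gamma+a\right)\frac{\sqrt{kn_v}}n\le\left(\frac{2\rho}\gamma+a\right)\frac{c\sqrt k}{\sqrt{n_v\,n}}\le\left(\frac{2\rho}\gamma+a\right)\frac{cR\sqrt k}{\sqrt{n_v\operatorname{tr}(\mathbf K)}}.\qquad\blacksquare$$

### 3.6 Discussion of the bounds

The proof gives somewhat more than the theorem states. In parts i) and iii), the coefficient 4 can be replaced by 2, and the additive $\mathcal O$ term in part iii) can be deleted. In part ii), the same factor of two is spent on Markov's inequality.

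Lemma 4 places no restriction on the number of landmarks. Its remainder adds $\mathcal O(\sqrt{n_v}/n)$ to the risk, which is $o(1/\sqrt n)$ whenever $n_v=o(n)$. This wider range is useful because adding landmarks can only decrease $T_2$.

No constant depends on the dimension. The argument carries over to a separable kernel feature space, with a countable dense set in place of the rational points.

## 4. Conclusions

The risk bounds for the SVM, the RMM and the $\boldsymbol\Sigma$-SVM all follow from the Rademacher bound for a fixed class. For the RMM, a short initial segment of the sample already imposes enough constraints, and the remaining examples are independent of it. For the $\boldsymbol\Sigma$-SVM, the population ellipsoid has a complexity bound no larger than the average landmark bound. The splitting argument uses the quadratic form of the constraints only in (3), so it also applies to other classes that impose one constraint per example inside a fixed ball.

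## Appendix A. McDiarmid's inequality and the proof of Lemma 3

Suppose a function $f$ of $s$ independent variables changes by at most one when any single variable is replaced. McDiarmid (1989) showed that each of $f-\mathbb Ef$ and $\mathbb Ef-f$ exceeds $t>0$ with probability at most $\exp(-2t^2/s)$.

The proof below is the usual one (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002). Its contraction step is the one-sided version, due to Meir and Zhang (2003), of the principle of Ledoux and Talagrand (1991).

**Proof of i)** Assume $J$ is nonempty. Write $\ell_i(\mathbf w)=\phi(y_i\mathbf w^\top\mathbf x_i)$, with all sums over $J$ and all suprema over $\mathcal W$. Define

$$\Phi=\sup_{\mathbf w}\Delta^\phi_J(\mathbf w),\qquad\Psi=\mathbb E_\sigma\sup_{\mathbf w}\sum_i\sigma_i\ell_i(\mathbf w).$$

Let $\ell_i'$ be the losses on an independent copy of the sample. Exchanging $\ell_i$ and $\ell_i'$ preserves the joint distribution, so

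$$\mathbb E\Phi\le\mathbb E\sup_{\mathbf w}\sum_i(\ell_i'-\ell_i)(\mathbf w)=\mathbb E\sup_{\mathbf w}\sum_i\sigma_i(\ell_i'-\ell_i)(\mathbf w)\le2\,\mathbb E\Psi.$$

Replacing one example changes each of $\Phi$ and $\Psi$ by at most one. Apply McDiarmid's inequality to both with $t=\sqrt{|J|\ln(2/\eta)/2}$. With probability at least $1-\eta$,

$$\Phi\le\mathbb E\Phi+t\le2\,\mathbb E\Psi+t\le2\Psi+3t.$$

It remains to show that $\Psi\le L\,r_J(\mathcal W)$. For any bounded function $h$ on $\mathcal W$,

$$\begin{aligned}
\mathbb E_{\sigma_i}\sup_{\mathbf w}\left[h(\mathbf w)+\sigma_i\ell_i(\mathbf w)\right]
&=\tfrac12\sup_{\mathbf w,\mathbf w'}\left[h(\mathbf w)+h(\mathbf w')+\ell_i(\mathbf w)-\ell_i(\mathbf w')\right]\\
&\le\tfrac12\sup_{\mathbf w,\mathbf w'}\left[h(\mathbf w)+h(\mathbf w')+L\,|(\mathbf w-\mathbf w')^\top\mathbf x_i|\right]\\
&=\mathbb E_{\sigma_i}\sup_{\mathbf w}\left[h(\mathbf w)+L\sigma_i\mathbf w^\top\mathbf x_i\right].
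\end{aligned}$$

In the last step, the symmetry between $\mathbf w$ and $\mathbf w'$ allows the absolute value to be dropped. Applying this to each $i\in J$ in turn, with the other signs held fixed, gives the claim. ■

**Proof of ii)** Let $\mathbf z=\sum_{i\in J}\sigma_i\mathbf x_i$. By the Cauchy-Schwarz inequality, $\mathbf w^\top\mathbf z\le\sqrt{2A\,\mathbf z^\top\mathbf M^{-1}\mathbf z}$ on $\mathcal W$. Since $\mathbb E_\sigma\,\mathbf z^\top\mathbf M^{-1}\mathbf z=\sum_{i\in J}\mathbf x_i^\top\mathbf M^{-1}\mathbf x_i$, Jensen's inequality completes the proof. ■
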